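\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\setlist{noitemsep,topsep=2pt}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{convention}{Convention}
\newcommand{\invol}{{\sim}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Lang}{\mathcal{L}}
\newcommand{\Linv}{\mathcal{L}_{\mathsf{inv}}}
\newcommand{\mach}{\mathsf{M}}
\newcommand{\Step}{\mathsf{Step}}
\newcommand{\Bad}{\mathsf{Bad}}

\title{Undecidability of Admissible Rules in G\"odel K4 and S4,\\
With and Without Involution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A rule is admissible in a logic if the theorems of the logic are closed under it. Admissibility is decidable in propositional G\"odel logic and, by Rybakov's theorem, in the classical modal logics $\mathbf{K4}$ and $\mathbf{S4}$. We show that it is undecidable, in fact $\Pi^0_1$-complete, in the $[0,1]$-valued G\"odel modal logics of $\mathbf{K4}$, $\mathbf{KD4}$, and $\mathbf{S4}$ frames. This holds for rules without parameters, for crisp and for fuzzy frames, with or without the involutive negation, and already when $\lozenge$ is the only modality. Thus, the admissible rules of these decidable logics have no recursively enumerable basis. For the language with involution, we also settle the other transitive logics of the modal cube, where seriality means having a successor of degree~$1$. Admissibility is decidable for $\mathbf{KD45}$ and $\mathbf{S5}$. For $\mathbf{K45}$ and $\mathbf{KB4}$, it is decidable over crisp frames and undecidable over fuzzy frames. If parameters are allowed, it is undecidable in all fourteen of these logics with involution.
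\end{abstract}

\section{Introduction}

There are two senses in which a rule of inference can be correct. It may preserve truth in every model. Or it may only preserve \emph{validity}: whenever an instance of the rule has valid premises, it has a valid conclusion. Rules of the second kind are called \emph{admissible}. They are exactly the rules that can be added to a complete calculus without producing new theorems. So, once we can decide which formulas a logic accepts, the next question is whether we can decide which rules it accepts.

We study this question for G\"odel modal logics, in which beliefs come in degrees from $[0,1]$ and can be compared. B\'ilkov\'a, Ferguson, and Kozhemiachenko~\cite{BFK} add the involutive negation $\invol x=1-x$ of~\cite{EGHN} to these logics in order to express that an agent leans towards a statement or is confused about it. They prove that validity over all frames remains $\mathsf{PSPACE}$-complete. To model knowledge and belief, one normally assumes that the frames are transitive, and often that they are Euclidean as well. These are the cases that interest us most.

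\paragraph{Admissible rules}
Both ingredients of a transitive G\"odel modal logic have decidable admissibility. In propositional G\"odel logic, every admissible rule is derivable~\cite{DzikWronski}. Rybakov proved that admissibility is decidable in $\mathbf{K4}$, $\mathbf{S4}$, and many other classical transitive logics, even for rules with parameters; see~\cite{Rybakov,Jerabek2015}. Explicit bases and exact complexity bounds are known as well~\cite{Jerabek2005,Jerabek2007}.

On the negative side, Chagrov~\cite{Chagrov} constructed a decidable modal logic with undecidable admissibility. Wolter and Zakharyaschev~\cite{WZ} proved undecidability for $\mathbf{K}$ and $\mathbf{K4}$ with the universal modality, and Pawlowski~\cite{Pawlowski} recently did so for $\mathbf{K}$ itself. These two papers are the closest to ours. The first needs a universal modality, and the second concerns a non-transitive logic.

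\paragraph{G\"odel modal logics}
Axiomatisations of the basic G\"odel modal logic and its main extensions are given in~\cite{CR2010,CR2015,RV}. Validity is decidable for the basic logics and for crisp $\mathbf{S5}$~\cite{CMRR}, and also for G\"odel $\mathbf{S4}$~\cite{DFD}. We are not aware of earlier results on the decidability of admissibility in G\"odel $\mathbf{K4}$ or $\mathbf{S4}$.

\paragraph{Contributions and plan of the paper}
Our main result (Theorem~\ref{thm:main}) is that Rybakov's theorem fails for G\"odel $\mathbf{K4}$, $\mathbf{KD4}$, and $\mathbf{S4}$. It fails over crisp frames, for rules without parameters, and in the language with only the G\"odel connectives and $\lozenge$. The reason is that a supremum ignores small values. If every state has its own threshold for truth, then what comes from distant states can be made to fall below the threshold. A transitive modality then behaves like a non-transitive one.

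For the language of~\cite{BFK}, we classify all transitive logics of the modal cube (Theorems~\ref{thm:main}--\ref{thm:decidable}). In the table, U means that admissibility without parameters is $\Pi^0_1$-complete, and D means that it is decidable. Seriality requires a successor of degree~$1$.
\begin{center}
\begin{tabular}{l|ccccccc}
&$\mathbf{K4}$&$\mathbf{KD4}$&$\mathbf{S4}$&$\mathbf{K45}$&$\mathbf{KB4}$&$\mathbf{KD45}$&$\mathbf{S5}$\\\hline
crisp frames&U&U&U&D&D&D&D\\
fuzzy frames&U&U&U&U&U&D&D
\end{tabular}
\end{center}
Fuzzy $\mathbf{K45}$ and $\mathbf{KB4}$ need a second construction. There, the involution turns high degrees of accessibility into low truth values that can be passed between any two states and used as counters. With parameters, every entry of the table becomes~U.

Section~\ref{sec:language} presents the logics. Section~\ref{sec:machines} encodes counter machines by formulas, and Section~\ref{sec:main} proves the main result. Sections~\ref{sec:euclidean} and~\ref{sec:decidable} treat the undecidable and the decidable Euclidean cases. Section~\ref{sec:conclusion} lists the questions that we leave open.

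\section{Language, semantics, and rules}\label{sec:language}

Formulas are built from countably many variables. By a \emph{language} $\Lang$ we mean one whose connectives are $\zero$, $\wedge$, $\vee$, $\rightarrow$, $\lozenge$, and any subset of $\{\Box,\triangle,\invol\}$. The largest language is denoted by $\Linv$. It has the same expressive power as the language of~\cite{BFK}. A formula is \emph{modal} if its main connective is $\Box$ or $\lozenge$.

On $[0,1]$, the operations $\wedge$ and $\vee$ are minimum and maximum, $\zero$ is $0$, and
\[
a\rightarrow b=\begin{cases}1&\text{if }a\leq b\\b&\text{otherwise}\end{cases}
\qquad
\triangle a=\begin{cases}1&\text{if }a=1\\0&\text{otherwise}\end{cases}
\qquad
\invol a=1-a.
\]

\begin{definition}[Frames]
A \emph{(fuzzy) frame} is a pair $\langle W,R\rangle$ where $W\neq\varnothing$ and $R:W\times W\rightarrow[0,1]$. It is \emph{crisp} if $R$ takes values in $\{0,1\}$. We put $R[w]=\{u\mid R(w,u)>0\}$ and call $w$ a \emph{dead end} if $R[w]=\varnothing$. The following conditions are understood to hold for all states:
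\begin{itemize}
\item \emph{seriality} ($\mathbf{D}$): there is $u$ with $R(w,u)=1$;
\item \emph{reflexivity} ($\mathbf{T}$): $R(w,w)=1$;
\item \emph{symmetry} ($\mathbf{B}$): $R(w,u)=R(u,w)$;
\item \emph{transitivity} ($\mathbf{4}$): $R(w,u)\wedge R(u,u')\leq R(w,u')$;
\item \emph{Euclideanity} ($\mathbf{5}$): $R(w,u)\wedge R(w,u')\leq R(u,u')$.
\end{itemize}
Classes of frames are named as usual, with $\mathbf{S4}=\mathbf{KT4}$ and $\mathbf{S5}=\mathbf{KTB4}$. The \emph{fourteen classes} are those in the table above. The eight in its last four columns are the \emph{Euclidean classes}.
\end{definition}

\begin{definition}[Models]
A \emph{model} $\langle W,R,v\rangle$ consists of a frame and a value $v(p,w)\in[0,1]$ for each variable $p$ and state $w$. Propositional connectives are evaluated statewise, and
\[
v(\lozenge\phi,w)=\sup_{u\in W}\bigl(R(w,u)\wedge v(\phi,u)\bigr),\qquad
v(\Box\phi,w)=\inf_{u\in W}\bigl(R(w,u)\rightarrow v(\phi,u)\bigr).
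\]
A formula is \emph{valid} on a class of frames if it has value $1$ at every state of every model on a frame from the class.
\end{definition}

\begin{convention}
We write $\neg\phi$ for $\phi\rightarrow\zero$ and $\one$ for $\neg\zero$. Note that $\triangle\phi$ is equivalent to $\neg\invol\phi$. The formula $\phi\equiv\chi$ abbreviates $\triangle((\phi\rightarrow\chi)\wedge(\chi\rightarrow\phi))$. Its value is $1$ if $\phi$ and $\chi$ have equal values, and $0$ otherwise. Classical Kripke models are identified with $\{0,1\}$-valued models on crisp frames.
\end{convention}

\begin{definition}[Unifiers and admissible rules]
Fix a language $\Lang$ and a class of frames. A \emph{unifier} of a finite set $\Gamma\subseteq\Lang$ is a substitution $\sigma$ of $\Lang$-formulas for variables such that $\sigma\gamma$ is valid for every $\gamma\in\Gamma$. A rule $\Gamma/\phi$ is \emph{admissible} if every unifier of $\Gamma$ is a unifier of $\phi$. In the problems \emph{with parameters}, some variables are designated as parameters, and substitutions must leave them fixed. There are no parameters unless we say so.
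\end{definition}

\begin{example}
The formula $\lozenge(p\equiv\invol p)$ says that the agent considers possible a state where $p$ cannot be told from its negation. It is true throughout any reflexive model in which $p$ is constantly $\frac12$. Still, the rule $\lozenge(p\equiv\invol p)/\zero$ is admissible for each of the fourteen classes, since every instance of its premise is false in classical models. No statement is confusing as a matter of logic.
\end{example}

An \emph{automorphism} is an increasing bijection $g$ of $[0,1]$. It is \emph{symmetric} if $g(1-a)=1-g(a)$ for all $a$. Automorphisms preserve suprema and infima, so the next lemma follows by induction on formulas (cf.~\cite[Lemma~1]{BFK}).

\begin{lemma}\label{lem:invariance}~
\begin{enumerate}[label=(\alph*)]
\item The values of formulas do not change when a model is restricted to a generated submodel, i.e., to a set $U$ of states such that $R[u]\subseteq U$ for all $u\in U$.
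\item Let $g$ be an automorphism, symmetric if $\Lang$ contains $\invol$. Let $F$ be a bijection between two models such that $R'(Fw,Fu)=g(R(w,u))$ and $v'(p,Fw)=g(v(p,w))$ for all $w,u,p$. Then $v'(\phi,Fw)=g(v(\phi,w))$ for all $\phi\in\Lang$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:frames}
Let $w,u$ be states of a model and $r=R(w,u)$.
\begin{enumerate}[label=(\alph*)]
\item If the frame is transitive, then $r\wedge v(\lozenge\phi,u)\leq v(\lozenge\phi,w)$ and $r\wedge v(\Box\phi,w)\leq v(\Box\phi,u)$.
\item If it is Euclidean, then $r\wedge v(\lozenge\phi,w)\leq v(\lozenge\phi,u)$ and $r\wedge v(\Box\phi,u)\leq v(\Box\phi,w)$.
\item If it is both, then $r>0$ implies $R[u]=R[w]$, and $r=1$ implies $R(u,\cdot)=R(w,\cdot)$. Thus, $\{w\}\cup R[w]$ is a generated submodel on which each formula $\neg\lozenge\phi$ is constantly $0$ or constantly~$1$.
\end{enumerate}
\end{lemma}
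\begin{proof}
For every $u'$, transitivity gives $r\wedge R(u,u')\leq R(w,u')$, and Euclideanity gives $r\wedge R(w,u')\leq R(u,u')$. Insert these into the clauses for the modalities. For the last claim, $\neg\lozenge\phi$ has value $1$ at $w$ if $\phi$ vanishes on $R[w]$, and value $0$ otherwise.
\end{proof}

We also need to know that validity is decidable. The following auxiliary argument combines classical filtration and type elimination with the real-valued canonical relation of~\cite{CR2015}.

\begin{proposition}\label{prop:validity}
For each of the fourteen classes, validity of $\Linv$-formulas is decidable. Hence, in every language, admissibility with or without parameters is in $\Pi^0_1$.
\end{proposition}
\begin{proof}
Let $\Sigma$ be the set of subformulas of $\phi$. A \emph{type} is a map $\tau:\Sigma\rightarrow[0,1]$ that respects the propositional connectives. With $\lozenge\chi$ and $\Box\chi$ ranging over $\Sigma$, put
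\begin{align*}
K(\tau,\tau')&=\bigwedge_{\lozenge\chi}\bigl(\tau'(\chi)\rightarrow\tau(\lozenge\chi)\bigr)\wedge\bigwedge_{\Box\chi}\bigl(\tau(\Box\chi)\rightarrow\tau'(\chi)\bigr),\\
P(\tau,\tau')&=\bigwedge_{\lozenge\chi}\bigl(\tau'(\lozenge\chi)\rightarrow\tau(\lozenge\chi)\bigr)\wedge\bigwedge_{\Box\chi}\bigl(\tau(\Box\chi)\rightarrow\tau'(\Box\chi)\bigr).
\end{align*}
Let $R^*(\tau,\tau')=K(\tau,\tau')\wedge P(\tau,\tau')$. For Euclidean classes, add the conjunct $P(\tau',\tau)$, and for symmetric classes add $K(\tau',\tau)$ as well. For crisp classes, apply $\triangle$ to the result. Since
\[
P(\tau,\tau')\wedge P(\tau',\tau'')\leq P(\tau,\tau'')\quad\text{and}\quad P(\tau,\tau')\wedge K(\tau',\tau'')\leq K(\tau,\tau''),
\]
the relation $R^*$ is transitive, and it is Euclidean, symmetric, or crisp when required.

Call a set $X$ of types \emph{coherent} if every $\tau\in X$ satisfies
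\[
\tau(\lozenge\chi)\leq\sup_{\tau'\in X}\bigl(R^*(\tau,\tau')\wedge\tau'(\chi)\bigr),\qquad
\tau(\Box\chi)\geq\inf_{\tau'\in X}\bigl(R^*(\tau,\tau')\rightarrow\tau'(\chi)\bigr)
\]
for all modal formulas in $\Sigma$, and also satisfies reflexivity or seriality within $X$ when required. The converse inequalities follow from $R^*\leq K$. So a non-empty coherent set is a model on a frame from the class, with $v(\chi,\tau)=\tau(\chi)$ for $\chi\in\Sigma$. Conversely, the types $\tau_w=v(\cdot,w)$ of any model on such a frame form a coherent set, because $R(w,u)\leq R^*(\tau_w,\tau_u)$ by Lemma~\ref{lem:frames}.

Start with all types and repeatedly delete those that violate a coherence condition. The conditions are monotone in $X$, so no member of a coherent set is ever deleted. Every stage is invariant under symmetric automorphisms, which have finitely many orbits on $[0,1]^\Sigma$. Hence we reach the greatest coherent set in finitely many steps, and $\phi$ is valid iff $\tau(\phi)=1$ on this set. All stages are effectively definable in the decidable theory of $(\mathbb{R},+,<,1)$, which gives an algorithm. Finally, non-admissibility is semi-decided by searching for a substitution.
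\end{proof}

\section{Counter machines}\label{sec:machines}

A \emph{machine} $\mach$ has states $0,\ldots,q_{\mathsf h}$ and two counters. Each state $q<q_{\mathsf h}$ carries one instruction concerning one counter. An \emph{increment} adds $1$ and moves to a state $q'$. A \emph{test} subtracts $1$ and moves to $q'$ if the counter is positive, and moves to $q''$ otherwise. A configuration $(q,m,n)$ is \emph{reachable} if it occurs in the run from $(0,0,0)$. The machine \emph{halts} if this run reaches $q_{\mathsf h}$. Halting is $\Sigma^0_1$-complete~\cite{Minsky}.

\begin{definition}[The formula of a machine]\label{def:theta}
Let $Z$, $S(x)$, and $C_q(x,y)$ for $q\leq q_{\mathsf h}$ be formulas in which the variables $x,y$ occur only as displayed. An instruction at $q$ concerning the first counter is represented by
\begin{align*}
&C_q(x,y)\rightarrow C_{q'}(S(x),y)&&\text{(increment)},\\
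&\bigl(C_q(S(x),y)\rightarrow C_{q'}(x,y)\bigr)\wedge\bigl(C_q(Z,y)\rightarrow C_{q''}(Z,y)\bigr)&&\text{(test)}.
\end{align*}
The second counter is treated in the same way in the second argument. Let $\Step(x,y)$ be the conjunction of these formulas, and put
\[
\Theta(x,y)=\bigl(C_0(Z,Z)\wedge\Step(x,y)\bigr)\rightarrow C_{q_{\mathsf h}}(x,y).
\]
The \emph{numerals} are $\overline{0}=Z$ and $\overline{n+1}=S(\overline{n})$.
\end{definition}

The next lemma is an abstract form of the argument of Wolter and Zakharyaschev~\cite{WZ}, in which a unifier points to a place where the model fails to follow the run.

\begin{lemma}\label{lem:cases}
If $\mach$ halts, there are formulas $X,Y$ such that $\Theta(X,Y)$ has value $1$ throughout every model in which each formula $C_q(\overline m,\overline n)$ is constantly $0$ or constantly~$1$.
\end{lemma}
\begin{proof}
Let $N$ bound the counters during the run. List the pairs in $\{0,\ldots,N\}^2$ as $(m_j,n_j)$, and put
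\[
\Theta_j=\Theta(\overline{m_j},\overline{n_j}),\qquad
\theta_j=\Theta_j\wedge\bigwedge_{i<j}\neg\Theta_i,\qquad
X=\bigvee_j(\theta_j\wedge\overline{m_j}),\qquad
Y=\bigvee_j(\theta_j\wedge\overline{n_j}).
\]
In a model as described, each $\Theta_j$ is constantly $0$ or constantly $1$. Suppose all of them are $0$. Then $C_0(Z,Z)$ and all $\Step(\overline{m_j},\overline{n_j})$ are $1$, while all $C_{q_{\mathsf h}}(\overline{m_j},\overline{n_j})$ are $0$. By induction along the run, $C_q(\overline m,\overline n)$ is $1$ for every reachable $(q,m,n)$. The halting configuration gives a contradiction.

So exactly one $\theta_j$ is $1$. Then $X$ and $Y$ agree with $\overline{m_j}$ and $\overline{n_j}$ at every state, and $\Theta(X,Y)$ agrees with $\Theta_j$, which is $1$.
\end{proof}

We next remove the constancy assumption in the classical setting. The resulting lemma is a variant of the undecidability of unification in $\mathbf K$~\cite{Pawlowski}. We include a proof because we need part~(b) for \emph{all} valuations on a reflexive frame.

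\begin{lemma}\label{lem:classical}
Given $\mach$, one can compute a classical modal formula $\Psi$ with variables $x,y,z$ and finitely many parameters such that the following hold.
\begin{enumerate}[label=(\alph*)]
\item If $\mach$ halts, some substitution for $x,y,z$ turns $\Psi$ into a theorem of $\mathbf K$.
\item If $\mach$ does not halt, there are a reflexive frame $\langle V,E\rangle$ and a valuation of the parameters such that $\Psi$ is false at every state under every valuation of $x,y,z$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\lozenge^{\leq n}\phi$ for $\phi\vee\lozenge\phi\vee\dots\vee\lozenge^n\phi$. The parameters are $\mathsf{zero}$, $\mathsf{link}$, $\mathsf{num}_1$, $\mathsf{num}_2$, and $\mathsf{st}_q$ for $q\leq q_{\mathsf h}$. Form $\Theta$ from
\begin{gather*}
Z=\mathsf{zero},\qquad
S(x)=\lozenge\bigl(\mathsf{link}\wedge\lozenge((\mathsf{num}_1\vee\mathsf{num}_2)\wedge x)\bigr),\\
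C_q(x,y)=\lozenge^{\leq2}\bigl(\mathsf{st}_q\wedge\lozenge(\mathsf{num}_1\wedge x)\wedge\lozenge(\mathsf{num}_2\wedge y)\bigr),
\end{gather*}
and put
\[
\Bad(z)=z\wedge\lozenge^{\leq4}\neg\lozenge^{\leq2}z,\qquad
\Psi=\Theta(x,y)\vee\lozenge^{\leq15}\Bad(z).
\]

We begin with (b). Let $V$ consist of a state $o$, the reachable configurations, and states $(n,i)$ and $(n,i)'$ for $n\in\mathbb N$ and $i\in\{1,2\}$. The relation $E$ contains all loops, all edges to and from $o$, and the edges
\[
(q,m,n)\rightarrow(m,1),\qquad(q,m,n)\rightarrow(n,2),\qquad(n+1,i)\rightarrow(n,i)'\rightarrow(n,i).
\]
Make $\mathsf{st}_q$ true at the configurations with state $q$, $\mathsf{num}_i$ at the states $(n,i)$, $\mathsf{link}$ at the primed states, and $\mathsf{zero}$ at $(0,1)$ and $(0,2)$.

Every state reaches every other in at most two steps, so $\Bad(z)$ is false everywhere. The formula $C_q(x,y)$ holds iff there is a reachable $(q,m,n)$ with $x$ true at $(m,1)$ and $y$ true at $(n,2)$. Also, $S(x)$ holds at $(n,i)$ iff $n>0$ and $x$ holds at $(n-1,i)$. Therefore $C_0(Z,Z)$ and $\Step(x,y)$ are true, and $C_{q_{\mathsf h}}(x,y)$ is false, under every valuation. This proves~(b).

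For (a), take $X,Y$ from Lemma~\ref{lem:cases}. We claim that the set
\begin{equation}\label{eq:set}
\{\neg\Theta(X,Y)\}\cup\{\neg\lozenge^{\leq3}\Bad(\chi)\mid\chi\text{ a formula}\}
\end{equation}
is $\mathbf K$-inconsistent. Otherwise, it is contained in a state $w$ of the canonical model. Write $d(u,u')$ for the length of a shortest path from $u$ to $u'$. Recall that there is a path of length $j$ from $u'$ to $u$ iff $\lozenge^j\chi\in u'$ for all $\chi\in u$ (see~\cite{BdRV}). Taking conjunctions, $d(u',u)\leq2$ iff $\lozenge^{\leq2}\chi\in u'$ for all $\chi\in u$. Thus, \eqref{eq:set} gives
\begin{equation}\label{eq:return}
d(w,u)\leq3\text{ and }d(u,u')\leq4\quad\Longrightarrow\quad d(u',u)\leq2.
\end{equation}
If $d(w,u)\leq3$, two applications of~\eqref{eq:return} yield first $d(u,w)\leq2$ and then $d(w,u)\leq2$. Hence $U=\{u\mid d(w,u)\leq2\}$ is a generated submodel. For $u,u'\in U$, we have $d(u,u')\leq d(u,w)+d(w,u')\leq4$, and so $d(u',u)\leq2$. It follows that every $C_q(\overline m,\overline n)$ is constant on $U$. By Lemma~\ref{lem:cases}, $\Theta(X,Y)$ is true at $w$, a contradiction.

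Consequently, there are $\chi_1,\ldots,\chi_N$ such that
\begin{equation}\label{eq:finite}
\Theta(X,Y)\vee\bigvee_{i\leq N}\lozenge^{\leq3}\Bad(\chi_i)
\end{equation}
is a theorem of $\mathbf K$. We merge the $\chi_i$ into one formula by the two-pass selection that underlies the semi-kernel theorem of Chv\'atal and Lov\'asz~\cite{CL}. Define $A_i$ by upward recursion and $B_i$ by downward recursion:
\[
A_i=\Bad(\chi_i)\wedge\neg\lozenge^{\leq6}\bigvee_{j<i}A_j,\qquad
B_i=A_i\wedge\neg\lozenge^{\leq6}\bigvee_{j>i}B_j,\qquad
\chi=\bigvee_iB_i.
\]
Suppose $B_i$ holds at a state $u$ of some model. Then no $B_j$ with $j\neq i$ holds within six steps of $u$. Within that distance, $\chi$ therefore implies $B_i$, and hence $\chi_i$. Since $\Bad(\chi_i)$ holds at $u$, some state within four steps of $u$ satisfies $\neg\lozenge^{\leq2}\chi_i$, and so it satisfies $\neg\lozenge^{\leq2}\chi$. Thus $\Bad(\chi)$ holds at $u$.

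From a state satisfying $\Bad(\chi_i)$ one reaches some $A_j$ in at most six steps, and from there some $B_l$ in at most six more. Hence $\Bad(\chi_i)\rightarrow\lozenge^{\leq12}\Bad(\chi)$ is a theorem of $\mathbf K$ for each $i$. Together with~\eqref{eq:finite}, this shows that $\Psi(X,Y,\chi)$ is a theorem.
\end{proof}

\section{Undecidability for $\mathbf{K4}$, $\mathbf{KD4}$, and $\mathbf{S4}$}\label{sec:main}

The main theorem covers the corresponding non-transitive classes too, and in particular the logic of~\cite{BFK}.

\begin{theorem}\label{thm:main}
Let $\Lang$ be any language as in Section~\ref{sec:language}. Let $\mathbb F$ be the class of crisp frames, or of fuzzy frames, for one of $\mathbf K$, $\mathbf{KD}$, $\mathbf{KT}$, $\mathbf{K4}$, $\mathbf{KD4}$, $\mathbf{S4}$. Then admissibility of parameter-free $\Lang$-rules for $\mathbb F$ is $\Pi^0_1$-hard. For $\mathbf{K4}$, $\mathbf{KD4}$, and $\mathbf{S4}$, it is $\Pi^0_1$-complete.
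\end{theorem}

The proof has to overcome two obstacles. The frame in Lemma~\ref{lem:classical} is not transitive, and the formula $\Psi$ has parameters. We start with the first.

Fix $\mach$, and list the parameters of $\Psi$ as $r_3,\ldots,r_k$. Take new variables $a_1,\ldots,a_k$, and put
\[
s=\lozenge a_1,\qquad e=\lozenge a_2\wedge\neg\neg\lozenge a_1,\qquad[\phi]=(\phi\rightarrow s)\rightarrow s.
\]
The formula $[\phi]$ is the familiar double negation relative to $s$. It has value $1$ where $\phi$ exceeds $s$, and the value of $s$ elsewhere. We think of $s$ as the local threshold for truth, and of $e$ as the strength with which a state reports to its predecessors.

\begin{definition}[Translation]
For classical formulas written with $\zero$, $\rightarrow$, and $\lozenge$, put
\begin{gather*}
\zero^\sharp=s,\qquad r_i^\sharp=[\lozenge a_i],\qquad p^\sharp=[p]\ \text{ for the other variables},\\
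(\phi\rightarrow\chi)^\sharp=\phi^\sharp\rightarrow\chi^\sharp,\qquad
(\lozenge\phi)^\sharp=[\lozenge(e\wedge\phi^\sharp)]\wedge\bigl(\lozenge(e\wedge s)\rightarrow s\bigr).
\end{gather*}
\end{definition}

\begin{example}
Let $0<t_0<\dots<t_4<1$, and let $w_n$ see $w_m$ with degree $1$ iff $0\leq m\leq n\leq2$. Suppose that $s$ and $e$ have values $t_n$ and $t_{n+2}$ at $w_n$, and that $p^\sharp$ is $1$ only at $w_0$. Then $\lozenge(e\wedge p^\sharp)$ has value $t_2$ at both $w_1$ and $w_2$. This exceeds the threshold of $w_1$ but not that of $w_2$. So $(\lozenge p)^\sharp$ is $1$ at $w_1$ and less than $1$ at $w_2$, although the frame is transitive.
\end{example}

Recovering a next-step operator from two transitive dimensions is a known device for products of modal logics~\cite{GKWZ}. Here, the second dimension is the scale of truth values.

\begin{lemma}\label{lem:sound}
If $\phi$ is a theorem of $\mathbf K$, then $\phi^\sharp$ is valid on all fuzzy frames.
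\end{lemma}
\begin{proof}
Fix a model, and identify formulas with their value functions. The functions $f$ with $f(w)\in\{s(w),1\}$ for all $w$ form a Boolean algebra. Its bottom is $s$, its top is $1$, and its join and implication are the pointwise $\vee$ and $\rightarrow$. The operation
\[
\blacklozenge f=[\lozenge(e\wedge f)]\wedge\bigl(\lozenge(e\wedge s)\rightarrow s\bigr)
\]
maps this algebra to itself. It preserves binary joins, since $\lozenge$, $[\cdot]$, and meets with a fixed function do. Also $\blacklozenge s=s$, since in this case the two conjuncts are Boolean complements. We thus have a normal modal algebra in which $\phi^\sharp$ is the value of $\phi$ under an assignment. Theorems of $\mathbf K$ take the top value in such algebras.
\end{proof}

We now turn to the parameters. A unifier may replace the $a_i$ by any formulas. We design the rule so that a unifier which refutes the conclusion cannot prevent us from choosing the values of the $\lozenge a_i$ at newly added states.

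\begin{definition}[The rule of a machine]
Let $\nu$ be $\invol$ if $\Lang$ contains $\invol$, and $\neg$ otherwise. The rule $\rho_\mach$ has as premises $\Psi^\sharp$ and the formulas
\begin{equation}\label{eq:apart}
\neg\bigl(a_i\wedge(a_j\vee\lozenge a_j)\bigr)\qquad(1\leq i,j\leq k,\ i\neq j).
\end{equation}
Its conclusion is
\[
\kappa=\bigvee_{i\leq k}\bigl(\lozenge a_i\vee(\lozenge a_i\rightarrow\nu\lozenge a_i)\bigr).
\]
\end{definition}

If $\nu$ is $\neg$, then $\kappa$ has value less than $1$ iff all $\lozenge a_i$ have values in $(0,1)$. If $\nu$ is $\invol$, the same holds with $(\frac12,1)$ in place of $(0,1)$.

\begin{lemma}\label{lem:halts}
If $\mach$ halts, then $\rho_\mach$ is not admissible for $\mathbb F$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:classical}, some $\Psi(X,Y,\chi)$ is a theorem of $\mathbf K$. Substitute $X^\sharp,Y^\sharp,\chi^\sharp$ for $x,y,z$ in $\Psi^\sharp$. Since $[\phi^\sharp]$ is equivalent to $\phi^\sharp$, the result is equivalent to $\Psi(X,Y,\chi)^\sharp$, which is valid by Lemma~\ref{lem:sound}. Next, replace each $a_i$ by
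\[
\alpha_i=a_i\wedge\bigwedge_{j\neq i}\neg(a_j\vee\lozenge a_j).
\]
This preserves validity and makes the formulas~\eqref{eq:apart} valid. The composite substitution $\sigma$ therefore unifies the premises.

Consider the crisp partial order consisting of a root that sees $k$ pairwise incomparable states. It belongs to $\mathbb F$. Give $a_i$ the value $\frac23$ at the $i$th of these states and $0$ elsewhere. At the root, every $\lozenge\alpha_i$ has value $\frac23$, so $\sigma\kappa$ is not valid.
\end{proof}

\begin{lemma}\label{lem:runs}
If $\mach$ does not halt, then $\rho_\mach$ is admissible for $\mathbb F$.
\end{lemma}
\begin{proof}
Suppose that $\sigma$ unifies the premises, but $v_0(\sigma\kappa,w_0)<1$ in a model $\mathfrak N=\langle W_0,R_0,v_0\rangle$ on a frame from $\mathbb F$. We construct a model on a frame from $\mathbb F$ that refutes $\sigma\Psi^\sharp$.

\emph{Step 1: separating the $a_i$.}
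Put $c_i=v_0(\lozenge\sigma a_i,w_0)$ and
\[
U_i=\{u\in W_0\mid v_0(\sigma a_j\vee\lozenge\sigma a_j,u)=0\text{ for all }j\neq i\}.
\]
Let $\lambda_i(u)=R_0(w_0,u)$ for $u\in U_i$, and $\lambda_i(u)=0$ otherwise. By~\eqref{eq:apart}, $U_i$ contains all states where $\sigma a_i$ is positive. Hence
\begin{equation}\label{eq:lambda}
\sup_{u\in W_0}\bigl(\lambda_i(u)\wedge v_0(\sigma a_j,u)\bigr)=\begin{cases}c_i&\text{if }j=i,\\0&\text{otherwise.}\end{cases}
\end{equation}
The formula $\sigma e$ vanishes on every $U_i$, because one of $\lozenge\sigma a_1$ and $\lozenge\sigma a_2$ does. If $R_0$ is transitive, then $U_i$ is closed under successors by Lemma~\ref{lem:frames}(a), and so
\begin{equation}\label{eq:lambdatrans}
\lambda_i(u)\wedge R_0(u,u')\leq\lambda_i(u').
\end{equation}

\emph{Step 2: the model.}
Choose a symmetric automorphism $h$ with $h(a)>a$ for $a\in(\frac12,1)$. For $n\in\mathbb Z$, put $t_n=h^n(\frac34)$, so that $\frac12<t_n<t_{n+1}<1$. Choose automorphisms $g_i$ with $g_i(c_i)=\frac34$, symmetric if $\Lang$ contains $\invol$. They exist because $v_0(\sigma\kappa,w_0)<1$. For $i\leq k$ and $m\in\mathbb Z$, let $\mathfrak N_{i,m}$ be a copy of $\mathfrak N$, with states $(u,i,m)$, in which $h^m\circ g_i$ has been applied to all values of $R_0$ and $v_0$.

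Take $\langle V,E\rangle$ and the valuation of the parameters from Lemma~\ref{lem:classical}(b). To the disjoint union of all $\mathfrak N_{i,m}$, add \emph{new} states $(b,n)\in V\times\mathbb Z$, at which all variables have value $0$. Between new states, $R$ is crisp, and $R((b,n),(b',n'))=1$ iff
\begin{equation}\label{eq:order}
(b',n')=(b,n),\quad\text{or}\quad n'=n-1\text{ and }bEb',\quad\text{or}\quad n'\leq n-2.
\end{equation}
This is a partial order, as two strict steps lower the second coordinate by at least $2$. Define
\[
\ell_1(b,n)=n,\qquad\ell_2(b,n)=n+2,\qquad
\ell_i(b,n)=\begin{cases}n+1&\text{if $r_i$ is true at }b\\n&\text{otherwise}\end{cases}\quad(i\geq3).
\]
Put $R((b,n),(u,i,m))=h^m(g_i(\lambda_i(u)))$ if $m\leq\ell_i(b,n)$. All remaining values of $R$ are $0$. Denote the valuation of the resulting model by $v$.

The construction preserves crispness, seriality, and reflexivity. Suppose $R_0$ is transitive, and consider a path of two steps. If it lies in one copy or consists of new states, the transitivity inequality holds. If only its first state is new, the inequality follows from~\eqref{eq:lambdatrans}. If exactly its first two states are new, it follows because no $\ell_i$ increases along~\eqref{eq:order}. So the frame belongs to $\mathbb F$.

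\emph{Step 3: the values of the $\lozenge\sigma a_i$.}
Each copy is a generated submodel. By Lemma~\ref{lem:invariance} and~\eqref{eq:lambda}, the copies contribute exactly $\sup\{t_m\mid m\leq\ell_i(b,n)\}=t_{\ell_i(b,n)}$ to the value of $\lozenge\sigma a_i$ at $(b,n)$. In particular, all $\lozenge\sigma a_i$ are positive at new states. The $\sigma$-instances of~\eqref{eq:apart} are valid on our frame, so all $\sigma a_i$ vanish at new states. Thus the new states contribute nothing, and
\begin{equation}\label{eq:values}
v(\lozenge\sigma a_i,(b,n))=t_{\ell_i(b,n)},\qquad v(\sigma s,(b,n))=t_n,\qquad v(\sigma e,(b,n))=t_{n+2}.
\end{equation}

\emph{Step 4: recovering a classical valuation.}
The shift $(b,n)\mapsto(b,n+1)$, $(u,i,m)\mapsto(u,i,m+1)$ is a bijection of the model that transforms all values of $R$ and of the variables by $h$. By Lemma~\ref{lem:invariance}(b), $v(\phi,(b,n+1))=h(v(\phi,(b,n)))$ for every $\phi\in\Lang$. So whether $v(\phi,(b,n))>t_n$ does not depend on $n$. For $p\in\{x,y,z\}$, declare $p$ true at $b\in V$ iff $v(\sigma p,(b,n))>t_n$. We claim that, for all classical formulas $\phi$ over $x,y,z$ and the parameters,
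\begin{equation}\label{eq:truth}
v(\sigma\phi^\sharp,(b,n))=\begin{cases}1&\text{if $\phi$ is true at }b,\\t_n&\text{otherwise.}\end{cases}
\end{equation}
For variables, parameters, and $\zero$, this follows from the definitions and~\eqref{eq:values}. The case of $\rightarrow$ is immediate.

Consider $\lozenge\phi$. Since $\sigma e$ vanishes on the copies of the $U_i$, only new states contribute to $\lozenge(\sigma e\wedge\sigma s)$ and $\lozenge(\sigma e\wedge\sigma\phi^\sharp)$ at $(b,n)$. The first of these has value $t_n$, so the second conjunct of $\sigma(\lozenge\phi)^\sharp$ is $1$. By the induction hypothesis, a successor $(b',n')$ contributes to $\lozenge(\sigma e\wedge\sigma\phi^\sharp)$ the value $t_{n'+2}$ if $\phi$ is true at $b'$, and the value $t_{n'}\leq t_n$ otherwise. The supremum therefore exceeds $t_n$ iff $\phi$ is true at $b'$ for some successor $(b',n')$ with $n'\geq n-1$. By~\eqref{eq:order} and the reflexivity of $E$, this holds iff $\lozenge\phi$ is true at $b$. This proves~\eqref{eq:truth}.

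By Lemma~\ref{lem:classical}(b), $\Psi$ is false at every $b$. Hence $v(\sigma\Psi^\sharp,(b,n))=t_n<1$, contrary to the choice of $\sigma$.
\end{proof}

Lemmas~\ref{lem:halts} and~\ref{lem:runs} give the lower bound in Theorem~\ref{thm:main}, and Proposition~\ref{prop:validity} gives the upper bound. In particular, the admissible rules of G\"odel $\mathbf{K4}$, $\mathbf{KD4}$, and $\mathbf{S4}$ have no recursively enumerable basis. Indeed, the rules derivable from the valid formulas by means of such a basis would be recursively enumerable.

\section{Undecidability over Euclidean frames}\label{sec:euclidean}

The frame constructed in Lemma~\ref{lem:runs} is not Euclidean. Over Euclidean frames, we store the counters in the truth values themselves.

\begin{theorem}\label{thm:euclidean}~
\begin{enumerate}[label=(\alph*)]
\item In $\Linv$, over fuzzy $\mathbf{K45}$ frames and over fuzzy $\mathbf{KB4}$ frames, unifiability without parameters is $\Sigma^0_1$-complete, and admissibility without parameters is $\Pi^0_1$-complete.
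\item With parameters, the same holds for each of the eight Euclidean classes and every language containing $\triangle$ or $\invol$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Define variable-free formulas $d_j$, $\mu_j$ ($1\leq j\leq5$) and $\beta_i$ ($1\leq i\leq3$) by
\[
d_1=\invol\lozenge\one,\qquad\mu_j=(d_1\equiv\lozenge d_j),\qquad d_{j+1}=d_j\wedge\neg\mu_j,\qquad\beta_i=\invol\lozenge\mu_i.
\]
Write $\widehat\phi$ for $\lozenge(\phi\wedge\invol\phi)$, and form $\Theta$ as in Definition~\ref{def:theta} from
\begin{gather*}
Z=\lozenge(\mu_4\wedge\beta_1),\qquad
S(x)=\lozenge\bigl(\mu_4\wedge(\beta_1\equiv\widehat x)\wedge\beta_2\bigr),\\
C_q(x,y)=\neg\neg\lozenge\bigl(\mu_5\wedge(\beta_1\equiv\widehat x)\wedge(\beta_2\equiv\widehat y)\wedge(\beta_3\equiv\overline q)\bigr).
\end{gather*}
We show that $\Theta$ is unifiable iff $\mach$ halts. Then $\Theta/\zero$ is admissible iff $\mach$ does not halt, and Proposition~\ref{prop:validity} supplies the upper bounds.

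Suppose $\mach$ halts. By Lemma~\ref{lem:frames}(c), every submodel $\{w\}\cup R[w]$ of a transitive Euclidean model satisfies the hypothesis of Lemma~\ref{lem:cases}. So $\Theta(X,Y)$ is valid.

Suppose $\mach$ does not halt. We construct a symmetric and transitive, hence Euclidean, frame on which $\Theta$ has value $0$ under every valuation. Fix numbers $\frac12>\varepsilon_0>\varepsilon_1>\dots>\frac14$, and let
\[
T=\{(4,n,n+1,0)\mid n\in\mathbb N\}\cup\{(5,m,n,q)\mid(q,m,n)\text{ is reachable}\}.
\]
For every $(j,n_1,n_2,n_3)\in T$, take a \emph{block} of four states. Its \emph{centre} has kind $j$ and weight $1$. For $i=1,2,3$, it has one further state of kind $i$ and weight $1-\varepsilon_{n_i}$. Put
\[
R(w,u)=\begin{cases}
1-\frac1{4j}&\text{if $w=u$ has kind }j,\\
\text{the smaller of the two weights}&\text{if $w\neq u$ are in the same block},\\
\frac12&\text{if $w,u$ are in different blocks}.
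\end{cases}
\]
This relation is symmetric. Its diagonal values are at least $\frac34$, and its other values lie in $[\frac12,\frac34)$. So the transitivity inequality needs checking only for three distinct states. If they lie in one block, it holds because the minimum of three weights is at most the minimum of two of them. Otherwise, its left-hand side is $\frac12$.

Since $R\geq\frac12$, whenever all values of $\phi$ are at most $\frac12$, the formula $\lozenge\phi$ is constant and equals their supremum. At a state of kind $j$, the value of $d_1$ is $\frac1{4j}$. All five kinds occur. By induction on $j$, it follows that $\lozenge d_j$ is constantly $\frac1{4j}$ and that $\mu_j$ is the characteristic function of kind $j$. Therefore, at the centre of the block $(j,n_1,n_2,n_3)$, the formula $\lozenge\mu_i$ has value $1-\varepsilon_{n_i}$, and $\beta_i$ has value $\varepsilon_{n_i}$. Under any valuation, we obtain the following in turn.
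\begin{enumerate}[label=(\roman*)]
\item Every $\widehat\phi$ is constant. If $\phi$ is constant with value at most $\frac12$, then $\widehat\phi$ has the same value.
\item $Z$ is constantly $\varepsilon_0$.
\item $S(\phi)$ is constantly $\varepsilon_{n+1}$ if $\widehat\phi$ is $\varepsilon_n$, and constantly $0$ if $\widehat\phi$ is not one of the $\varepsilon_n$. In particular, $\overline q$ is constantly $\varepsilon_q$.
\item $C_q(\phi,\chi)$ is $1$ if $\widehat\phi$ and $\widehat\chi$ are $\varepsilon_m$ and $\varepsilon_n$ for a reachable $(q,m,n)$, and it is $0$ otherwise.
\end{enumerate}
Hence $C_0(Z,Z)$ is $1$ and $C_{q_{\mathsf h}}(x,y)$ is $0$. Each implication in $\Step(x,y)$ is $1$, because the successor of a reachable configuration is reachable. For a decrement, we use here that if $C_q(S(x),y)$ is $1$, then $S(x)$ is not $0$, so $\widehat x$ is some $\varepsilon_m$ and $S(x)$ is $\varepsilon_{m+1}$. Thus $\Theta$ is $0$ under every valuation and has no unifier.

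(b) Regard $\mu_4,\mu_5,\beta_1,\beta_2,\beta_3$ as parameters, and let $\widehat\phi=\lozenge\phi$. The formula $\Theta$ now needs only $\triangle$ in addition to the basic connectives. The argument for halting machines is unchanged. If $\mach$ does not halt, take the centres of the blocks with the crisp universal relation, and give the parameters the values computed above. This frame belongs to all eight classes, and (i)--(iv) hold on it.
\end{proof}

\section{The decidable cases}\label{sec:decidable}

It remains to justify the six entries D in the table.

\begin{theorem}\label{thm:decidable}
Admissibility of parameter-free $\Linv$-rules is decidable for crisp $\mathbf{K45}$, $\mathbf{KB4}$, $\mathbf{KD45}$, and $\mathbf{S5}$ frames, and for fuzzy $\mathbf{KD45}$ and $\mathbf{S5}$ frames.
\end{theorem}

Fix one of these classes. In its frames, every state is a dead end or has a successor of degree $1$, and no successor is a dead end. By induction, every variable-free formula is equivalent to one of $\zero$, $\one$, $\lozenge\one$, and $\neg\lozenge\one$. A unifiable set has a variable-free unifier, obtained by substituting $\zero$ for all remaining variables. So unifiability is decidable by Proposition~\ref{prop:validity}.

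For the symmetric classes, we use the standard construction of unifiers in discriminator varieties~\cite{Burris}. In the other classes, a state need not be among its own successors. A unifier must then find suitable values at that state using only modal formulas. We show that a bounded number of such formulas is enough.

Let $\Gamma/\phi$ be a rule in the variables $p_1,\ldots,p_k$. Put $\gamma=\triangle\bigwedge\Gamma$, and let $m$ be the number of modal subformulas of $\gamma$. Take $(m+1)(k+1)$ fresh variables $c_j$, and let $\Lambda$ consist of $\zero$, $\one$, and all $\lozenge c_j$ and $\invol\lozenge c_j$. For $\vec l\in\Lambda^k$, obtain $\gamma\langle\vec l\,\rangle$ from $\gamma$ by putting $l_i$ for the occurrences of $p_i$ that are \emph{outside} all modalities. Define
\[
\gamma^*=\begin{cases}\one&\text{for }\mathbf{KB4}\text{ and }\mathbf{S5},\\
\bigvee_{\vec l\in\Lambda^k}\gamma\langle\vec l\,\rangle&\text{for }\mathbf{K45}\text{ and }\mathbf{KD45},\end{cases}
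\qquad\delta=\neg\lozenge\neg(\gamma\wedge\gamma^*).
\]
These formulas are $\{0,1\}$-valued, and $\delta$ is $1$ at $w$ iff $\gamma$ and $\gamma^*$ are $1$ throughout $R[w]$.

\begin{lemma}\label{lem:criterion}
The rule $\Gamma/\phi$ is not admissible iff $\Gamma$ is unifiable and $(\gamma\wedge\delta)\rightarrow\phi$ is not valid.
\end{lemma}
\begin{proof}
($\Leftarrow$) Let $\sigma_0$ be a variable-free unifier of $\Gamma$. A definition by cases with $\{0,1\}$-valued conditions can be written as a formula, as in Lemma~\ref{lem:cases}. Order $\Lambda^k$, and let $\sigma p_i$ be
\begin{itemize}
\item $p_i$, where $\gamma\wedge\delta$ holds;
\item $l_i$ for the first $\vec l$ such that $\gamma\langle\vec l\,\rangle$ holds, where $\neg\gamma\wedge\delta\wedge\lozenge\one$ holds and such an $\vec l$ exists;
\item $\sigma_0p_i$ in all other cases.
\end{itemize}
We check that $\sigma\gamma$ is $1$ at an arbitrary state $w$. By Lemma~\ref{lem:frames}(c), we may work in the submodel $\{w\}\cup R[w]$, on which $\delta$ is constant.

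If $\delta$ is $0$, then $\sigma$ agrees with $\sigma_0$ on this submodel. If $\delta$ is $1$ and $\gamma$ holds at $w$, then $\sigma$ agrees with the identity on it. If $\gamma$ fails at $w$ and $w$ is a dead end, then $\sigma$ again agrees with $\sigma_0$. In these three cases, $\sigma\gamma$ is $1$ at $w$.

In the remaining case, $\delta$ is $1$, $\gamma$ fails at $w$, and $R(w,u)=1$ for some $u$. Then $w\notin R[w]$, so the class is not symmetric. By Lemma~\ref{lem:frames}(c), modal formulas have the same values at $w$ and $u$. Since $\gamma^*$ is a propositional combination of modal formulas and holds at $u$, it holds at $w$. So the second clause applies at $w$, with some $\vec l$. As $\sigma$ agrees with the identity on $R[w]$, it does not change the values of modal formulas at $w$. Therefore $\sigma\gamma$ has at $w$ the value of $\gamma\langle\vec l\,\rangle$, which is $1$.

Thus $\sigma$ unifies $\Gamma$. If $(\gamma\wedge\delta)\rightarrow\phi$ is less than $1$ at a state $w$, then $\sigma$ agrees with the identity on $\{w\}\cup R[w]$, and $\sigma\phi$ is less than $1$ at $w$.

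($\Rightarrow$) Let $\sigma$ unify $\Gamma$, and let $\sigma\phi$ be less than $1$ at a state of a model $\mathfrak M$. Let $\mathfrak M'$ have the same frame and give $p_i$ the values that $\sigma p_i$ has in $\mathfrak M$. In $\mathfrak M'$, the formula $\gamma$ holds everywhere and $\phi$ is somewhere less than $1$. It suffices to choose values for the $c_j$ so that $\gamma^*$ holds at every state that is not a dead end. For the symmetric classes there is nothing to do, so consider $\mathbf{K45}$ or $\mathbf{KD45}$.

Call $f:W\rightarrow[0,1]$ \emph{stable} if, for all $w,u$, the values $f(w)$ and $f(u)$ are equal or are both at least $R(w,u)$. The value functions of modal formulas are stable by Lemma~\ref{lem:frames}(a,b). If $f$ is stable, so is $|f|=\max(f,1-f)$. Moreover, $R(w,u)\wedge f(u)=R(w,u)\wedge f(w)$, so $\lozenge f=f$ at every state with a successor of degree $1$.

Let $H_0$ consist of the constant $\frac12$ and the functions $|f|$, where $f$ is the value function in $\mathfrak M'$ of a modal subformula of $\gamma$. Let $H$ consist of the functions $|f|$, where $f$ is the value function in $\mathfrak M$ of a modal subformula of some $\sigma p_i$. For a stable $g$, put
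\[
g^+(w)=\min\bigl(\{1\}\cup\{f(w)\mid f\in H,\ f(w)>g(w)\}\bigr).
\]
This function is stable. Indeed, suppose $g^+$ is below $R(w,u)$ at one of $w,u$. Then so is $g$, whence $g(w)=g(u)$. Also, the members of $H$ take the same values below $R(w,u)$ at both states. Hence $g^+(w)=g^+(u)$. Write $g^{(j)}$ for the result of applying ${}^+$ to $g$ exactly $j$ times. Interpret the fresh variables in $\mathfrak M'$ so that they include all functions $g^{(j)}$ with $g\in H_0$ and $0\leq j\leq k$.

Fix a state $u$ that is not a dead end. Add to $\mathfrak M$ a state $u'$ with $R(u',\cdot)=R(u,\cdot)$ on $W$, with no incoming edges, and with all variables $0$. The new frame is in the same class, and modal formulas have the same values at $u'$ as at $u$. Let $e_i$ be the value of $\sigma p_i$ at $u'$, and put $|e_i|=\max(e_i,1-e_i)$. Each propositional connective returns $0$, $1$, one of its arguments, or the involution of one. So $|e_i|$ is $1$ or equals $f(u)$ for some $f\in H$. Since $\sigma\gamma$ is $1$ at $u'$, we have:
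\begin{quote}
$(*)$\quad $\gamma$ evaluates to $1$ when its maximal modal subformulas receive their values at $u$ in $\mathfrak M'$ and the outer occurrences of each $p_i$ receive $e_i$.
\end{quote}
The numbers $g(u)$ for $g\in H_0$, together with $1$, cut $[\frac12,1]$ into open intervals. Suppose that the interval with left endpoint $g(u)$ contains exactly $j$ distinct numbers $|e_i|$. Then $j\leq k$, and $g^{(1)}(u)<\dots<g^{(j)}(u)$ lie in this interval too. Hence there is a symmetric automorphism that fixes all cut points and, in each interval, sends these $|e_i|$ to $g^{(1)}(u),\ldots,g^{(j)}(u)$. It fixes the values at $u$ of the modal subformulas of $\gamma$, and it sends each $e_i$ to the value at $u$ of some $l_i\in\Lambda$. It commutes with the propositional connectives, so $(*)$ shows that $\gamma\langle\vec l\,\rangle$ holds at $u$. Thus $\gamma^*$ holds at $u$.
\end{proof}

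Both conditions in Lemma~\ref{lem:criterion} are decidable, which proves Theorem~\ref{thm:decidable}.

\section{Conclusion}\label{sec:conclusion}

Propositional G\"odel logic and classical $\mathbf{S4}$ both have decidable admissibility, but G\"odel $\mathbf{S4}$ does not. The same holds for $\mathbf{K4}$ and $\mathbf{KD4}$. For the language with involution, we determined which transitive logics of the modal cube retain decidable admissibility, and showed that none of them does once parameters are allowed.

We leave three questions open. First, our classification of the Euclidean cases concerns the language with involution. We do not know whether Theorem~\ref{thm:euclidean}(a) holds with $\triangle$ in place of $\invol$, or whether part~(b) holds with neither connective. Second, the proof of Theorem~\ref{thm:decidable} for fuzzy $\mathbf{KD45}$ uses a successor of degree $1$. It does not cover the weaker seriality condition $\sup_uR(w,u)=1$. Third, the model in Lemma~\ref{lem:runs} needs branching, infinite chains of states, and infinitely many truth values. Admissibility without parameters over linear frames, over conversely well-founded frames, and over finite scales of degrees therefore calls for other methods.

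\end{document}
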